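# Branch-and-reduce with few auxiliary variables: A nearly tight trade-off between variables, work, and bound quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tawarmalani and Sahinidis relax a factorable program by giving every subexpression an auxiliary variable. This work determines, for an explicit family of programs, how much is lost when only $r$ such variables are kept and the other subexpressions are relaxed by McCormick's rules.

The programs have quadratic constraints that share $n$ squares, linear objectives, and optimal value $-1$. With $n$ auxiliary variables, the root relaxation is the convex hull. With $r$ of them, we allow any reformulation of the constraints that has at most $2^K$ unary or binary operations and is chosen before the objective. We also allow fewer than $2^K$ leaves of branching and unlimited range reduction, both on the original variables.

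Suppose that $K$ is at least a constant multiple of the logarithm of the instance size and that $r+K\le n$. On instances of size $n^{O(\log n)}$, the best lower bound that can be guaranteed is $-n/(r+K)$ up to polylogarithmic factors. On instances of polynomial size, the same holds up to a factor $O(n^{\delta})$ for any fixed $\delta>0$, and up to a constant factor when $K\le r/n^{\delta}$.

## 1. Introduction

There are two standard ways of relaxing a factorable program. McCormick [11] propagates convex underestimators and concave overestimators through the expressions and stays in the space of the original variables. The auxiliary variable method [21, 22] introduces a variable for each subexpression. Tawarmalani and Sahinidis [22, Theorem 2] prove that their version of this method, Algorithm Relax, is at least as tight as McCormick's composition rule. They note that it spends additional variables and can be tighter when a subexpression is repeated.

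The smaller space has since been developed into a basis for global optimization in its own right [13, 20]. Tsoukalas and Mitsos [23] relate multivariate McCormick relaxations to the auxiliary variable method. Najman, Bongartz and Mitsos [14] propose hybrids that keep a few selected auxiliary variables.

These comparisons concern a given expression on a given box. A solver that saves variables has other means at its disposal. It can rewrite the model, add redundant constraints, reduce ranges, and branch. We ask how much of the loss these means can recover.

For the programs studied here, the answer is a simple law. Suppose that $r$ auxiliary variables are kept and that the length of the model and the size of the tree are limited to $2^K$. In the range stated in the abstract, the best guaranteed ratio of lower bound to optimal value is $n/(r+K)$, up to the factors stated there. Thus an auxiliary variable is worth about as much as a doubling of the work. In particular, on instances of polynomial size, a method with polynomial work and no auxiliary variables is off by a factor $n^{1-\delta}$, for any prescribed $\delta>0$, although Algorithm Relax is exact at the root.

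The negative results have two restrictions. The reformulation may depend on the feasible set in any way, but not on the objective. Branching and objective-based range reduction act on the original variables, as is usual in reduced-space algorithms, and that reduction draws on the relaxation.

Section 2 defines the relaxations. Section 3 presents the programs and the bounds that can be attained. In Section 4, we view a relaxation as a circuit of convex monotone gates and adapt the approximation method of monotone circuit complexity to such circuits. Section 5 incorporates the auxiliary variables and bounds the quality of every short formulation. Section 6 treats branching and range reduction and states the resulting trade-off, Theorem 6.

## 2. Factorable relaxations in reduced spaces

Let $F$ be a nonempty subset of a box $B_0$. A *formulation* of length $s$ is a list of bounded functions $h_1,\dots,h_s$ on $F$, called factors. The list starts with the coordinates $h_k(X)=X_k$. Every later factor has the form
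$$h_k=\mathrm{op}_k(h_i,h_j),\qquad i,j<k,$$
where $\mathrm{op}_k$ is an arbitrary function. Univariate operations correspond to $i=j$. A set $\mathcal R$ of the later factors is *retained*, and each $k\in\mathcal R$ receives an auxiliary variable $u_k$.

For a box $B\subseteq B_0$ that meets $F$, let
$$C_k(B)=\operatorname{cl}\operatorname{conv}\{(h_i(X),h_j(X),h_k(X)) : X\in F\cap B\}.$$
Given $(X,u)$, define intervals recursively. For a coordinate, $I_k=\{X_k\}$. For a later factor,
$$J_k=\{\tau : (\tau_1,\tau_2,\tau)\in C_k(B)\text{ for some }\tau_1\in I_i,\ \tau_2\in I_j\},$$
and $I_k=\{u_k\}$ if $k\in\mathcal R$, while $I_k=J_k$ otherwise. The *relaxation* is
$$Z(B)=\{(X,u) : X\in B,\ \text{all }J_k\ne\emptyset,\ u_k\in J_k\text{ for }k\in\mathcal R\}.$$
We set $Z(B)=\emptyset$ if $F\cap B=\emptyset$. For a linear objective $f$, the lower bound on $B$ is
$$\operatorname{lb}(B)=\inf\{f(X):(X,u)\in Z(B)\}.$$

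Induction on $k$ gives two properties. Every $X\in F\cap B$ lifts to $Z(B)$ through $u_k=h_k(X)$. Also, $B\subseteq B'$ implies $Z(B)\subseteq Z(B')$.

*Remark 1.* The definition is deliberately generous. The set $C_k(B)$ satisfies every valid bound on its three factors and every envelope inequality for $\mathrm{op}_k$. By induction, when $\mathcal R=\emptyset$, the interval $I_k$ lies between McCormick's estimators of $h_k$. If $h_k\le0$ is valid on $F$, then $J_k\neq\emptyset$ forces the underestimator to be nonpositive. Hence $Z(B)$ is contained in the McCormick relaxation, even one built with exact factor ranges and with all valid constraints on the listed factors. The same reasoning applies to hybrids. Our negative results therefore cover these weaker relaxations and their polyhedral outer-approximations.

## 3. Lower bounding

### 3.1. A family of programs

Let $d,m\ge2$ and $n=dm$. Let $V$ be the disjoint union of $d$ sets of $m$ vertices each. An *edge* consists of one vertex from each set, and $E$ is the set of all edges. A *perfect matching* is a set of $m$ edges that partition $V$. Throughout,
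$$N=|E|=m^d,\qquad \ell=\lceil d\log_2 n\rceil,$$
so that $\ell\ge4$ and $2N\le2^\ell$.

The variables are $X=(x,z)$, with $x_v\in[-1,1]$ for $v\in V$ and $z_{ei}\in[-N,N]$ for $e\in E$ and $1\le i\le n$. These bounds define $B_0$. We abbreviate $\zeta_e=\sum_{i=1}^n z_{ei}$. For a perfect matching $M$, consider
$$
(\mathrm P_M)\qquad
\begin{aligned}
\min\ & f_M=\sum_{e\in M}\zeta_e\\
\text{s.t. }& \sum_{v\in e}x_v^2-\zeta_e\le d\qquad e\in E\\
&\sum_{v\in V}x_v^2\ge n-1\\
&(x,z)\in B_0 .
\end{aligned}
$$
The feasible set $F$ does not depend on $M$, and only one constraint is nonconvex. Write $\alpha_v=1-x_v^2$ and $\alpha(S)=\sum_{v\in S}\alpha_v$. The constraints then read $\zeta_e\ge-\alpha(e)$ and $\alpha(V)\le1$.

**Theorem 1.** *The optimal value of $\mathrm P_M$ is $-1$. The relaxation produced by Algorithm Relax on $B_0$ projects onto $\operatorname{conv}F$.*

*Proof.* On $F$ we have $f_M\ge-\sum_{e\in M}\alpha(e)=-\alpha(V)\ge-1$. Equality holds when $\alpha$ is a unit vector and $\zeta_e=-\alpha(e)$.

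Algorithm Relax replaces all occurrences of $x_v^2$ by one variable $u_v$ with $x_v^2\le u_v\le1$, after which the constraints are linear. If $(x,z,u)$ is feasible, then every point $((\pm\sqrt{u_v})_{v\in V},z)$ belongs to $F$. Since $|x_v|\le\sqrt{u_v}$, the point $(x,z)$ is a convex combination of these. □

### 3.2. Aggregation

Auxiliary variables can be saved by merging them, and the remaining ones can be projected out.

**Theorem 2.** *There is an absolute constant $C\ge1$ with the following property. For $1\le k\le n$, the bound $\operatorname{lb}(B_0)\ge-\lceil n/k\rceil$ is attained, for all $M$ simultaneously, by*

*(a) a formulation of length at most $2^{C\ell}$ with $k$ retained factors, and*

*(b) a formulation of length at most $2^{C\ell k}$ with no retained factor.*

*Proof.* Split $V$ into $k$ groups of size at most $\lceil n/k\rceil$, and let $i(v)$ be the group of $v$. Retain the factors $U_i=\sum_{v:\,i(v)=i}\alpha_v$. The inequalities
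$$U_i\ge0,\qquad \sum_iU_i\le1,\qquad \zeta_e+\sum_{v\in e}U_{i(v)}\ge0\quad(e\in E)\tag{1}$$
are valid on $F$ and can be listed with $O(nN)$ factors. They are linear in the original and retained variables, so the relaxation enforces them exactly. Summation over $M$ gives $f_M\ge-\sum_vU_{i(v)}\ge-\lceil n/k\rceil$. This proves (a).

For (b), project $U$ out of (1). By Farkas' lemma, the projection is described by the extreme rays of the cone of nonnegative multipliers that eliminate $U$. Such a ray has at most $k+1$ nonzero entries and is determined by its support. We obtain at most $(N+k+2)^{k+1}$ valid linear inequalities, each involving at most $k+1$ of the $\zeta_e$. Listing them proves (b). □

Both constructions work with ordinary McCormick relaxations. The rest of the paper shows that they can hardly be improved.

## 4. Convex circuits

### 4.1. Framework

A *convex circuit* is a sequence of functions $g_1,\dots,g_L$ on a Euclidean space, called gates. Each gate is either affine or of the form
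$$g_k=\varphi_k(g_{k_1},\dots,g_{k_4}),\qquad k_1,\dots,k_4<k,$$
where $\varphi_k:\mathbb R^4\to\mathbb R\cup\{+\infty\}$ is closed, proper, convex, and nondecreasing in each argument. A gate equals $+\infty$ if one of its arguments does. Every gate is a convex function.

The circuit *describes* a set $Z$ if $g_L\ge0$, $Z=\{g_L=0\}$, and all gates are finite on $Z$. Such a set is convex.

**Lemma 1.** *If $B$ meets $F$, the relaxation $Z(B)$ of a formulation of length $s$ is described by a convex circuit in $(X,u)$ with at most $7s$ gates.*

*Proof.* Represent an interval by its minimum and the negative of its maximum, both being $+\infty$ if it is empty. For $\{X_k\}$ and $\{u_k\}$ these are affine gates. The minimum of $J_k$ is obtained from the gates of $I_i$ and $I_j$ through
$$\varphi(a,a',b,b')=\min\{\tau:(\tau_1,\tau_2,\tau)\in C_k(B),\ a\le\tau_1\le-a',\ b\le\tau_2\le-b'\}.$$
This function has the required properties because $C_k(B)$ is nonempty, compact and convex. The gate $-\max J_k$ is analogous.

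Finally, start from the constant $0$ and form a running maximum of the following quantities:

- the violations of the bounds of $B$;
- $\min J_k-\max J_k$ for $k\notin\mathcal R$;
- $\min J_k-u_k$ and $u_k-\max J_k$ for $k\in\mathcal R$.

Apart from the constant, at most six gates are used per factor. □

### 4.2. Edges covered by random vertices

Let $A\subseteq V$ contain each vertex independently with probability $p\in(0,1]$, and let $G(A)$ be the set of edges that meet $A$. We use the spread lemma, which originates in [1], in the following form. Its case $h=1$ is immediate.

**Lemma 2 ([18]; [3, Theorem 3]).** *There is an absolute constant $C_0\ge1$ with the following property. Let $h\geq 1$, $0<q,\eta\le1/2$ and $\kappa'\ge C_0q^{-1}\ln(h/\eta)$. Consider a family of at least $(\kappa')^h$ sets of size $h$ such that every nonempty set $S$ lies in at most $(\kappa')^{h-|S|}$ members. A random set that contains each element independently with probability $q$ then contains a member with probability at least $1-\eta$.*

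The edges of $G(A)$ are far from independent. The next lemma transfers Lemma 2 to them.

**Lemma 3.** *Let $t\ge8$ be an integer and $\kappa=6C_0(t/p)^d$. Let $\mathcal F$ be a family of at least $\kappa^j$ subsets of $E$ of size $j$, where $1\le j\le t/4$. Then some member has a proper subset $T_0$ such that*
$$\Pr\big[\text{no }T\in\mathcal F\text{ with }T\supseteq T_0\text{ has }T\setminus T_0\subseteq G(A)\big]\le2\mathrm e^{-t/8}.$$

*Proof.* Choose a largest set $T_0$ with $|T_0|<j$ that lies in at least $\kappa^{j-|T_0|}$ members. The empty set qualifies. Put $h=j-|T_0|$ and $\mathcal G=\{T\setminus T_0:T_0\subseteq T\in\mathcal F\}$. Then $|\mathcal G|\ge\kappa^h$, and every nonempty $S$ lies in at most $\kappa^{h-|S|}$ members of $\mathcal G$.

Say that a sequence $(D_1,\dots,D_t)$ of edge sets *succeeds* if there are $T\in\mathcal G$ and an injection $\iota:T\to\{1,\dots,t\}$ with $e\in D_{\iota(e)}$ for all $e\in T$. Let $A_1,\dots,A_t$ be independent random vertex sets of density $p/t$, and let $G_i=G(A_i)$. Their union has density at most $p$. It therefore suffices to bound the probability that $(G_1,\dots,G_t)$ fails.

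Let $q=(p/t)^d$, and let $H_1,\dots,H_t$ be further independent random edge sets. Each is empty with probability $1/2$. Otherwise it is *active* and contains each edge independently with probability $q$. Any $U\subseteq E$ touches at least $|U|^{1/d}$ vertices, so
$$\Pr[G_i\cap U\ne\emptyset]\ge1-\exp\big(-(q|U|)^{1/d}\big)\ge\tfrac12\min\{1,q|U|\}\ge\Pr[H_i\cap U\ne\emptyset].$$

Fix all entries of a sequence except $D_i$. An injection uses the index $i$ at most once. Hence either the sequence succeeds for every $D_i$, or it succeeds exactly when $D_i$ meets a certain set $U$. Replacing $H_i$ by $G_i$, one index at a time, thus never lowers the probability of success. It remains to analyze $(H_1,\dots,H_t)$.

By Hoeffding's inequality, the set $J$ of active indices has at least $t/4$ elements except with probability $\mathrm e^{-t/8}$. Condition on such a $J$. The pairs $(e,i)$ with $e\in H_i$ form a random subset of $E\times J$ of density $q$.

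Consider the family of graphs of all injections $T\to J$ with $T\in\mathcal G$. Let $\gamma\ge|J|/\mathrm e$ be the geometric mean of $|J|,|J|-1,\dots,|J|-h+1$. The family has $|\mathcal G|\gamma^h\ge(\kappa\gamma)^h$ members. A set of $a$ pairs, $1\le a\le h$, lies in at most
$$\kappa^{h-a}(|J|-a)\cdots(|J|-h+1)\le(\kappa\gamma)^{h-a}$$
of them. Moreover, $\kappa\gamma\ge 6C_0t/(4\mathrm eq)\ge C_0q^{-1}(\ln h+t/8)$. Lemma 2 with $\eta=\mathrm e^{-t/8}$ completes the proof. □

**Lemma 4.** *For nonempty $U\subseteq E$,*
$$\Pr\big[|G(A)\cap U|<p|U|/2\big]\le\exp(-p|U|^{1/d}/8).$$

*Proof.* A set of $a\ge1$ edges touches at least $a^{1/d}$ vertices in one of the $d$ parts. Some vertex therefore has degree between $1$ and $a^{1-1/d}$. Starting from $U$, repeatedly assign to such a vertex its remaining edges and delete them. Every edge is assigned, and no vertex receives more than $|U|^{1-1/d}$ edges. The number of edges assigned to $A$ is at most $|G(A)\cap U|$ and has mean $p|U|$. Chernoff's bound gives the claim. □

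### 4.3. From vertex covers to matchings

We now show that a small circuit that accepts the points attached to many sets $G(A)$ must accept points attached to almost all of a typical perfect matching.

Let a circuit with $L$ gates describe $Z$. Fix a set $E'\subseteq E$, a number $\mu>0$, an arbitrary point $y_0$, and points $b_e\in Z$ for $e\in E'$. For $H\subseteq E'$, define
$$\nu(H)=1+\mu|E'\setminus H|,\qquad y(H)=\frac1{\nu(H)}\Big(y_0+\mu\sum_{e\in E'\setminus H}b_e\Big).\tag{2}$$
Let $c_0=1/(2400\,\mathrm e\,C_0)$.

**Theorem 3.** *Let $w$ be an integer with*
$$w\ge2\log_2L+12\ell+8,\qquad \ell w\le c_0\,p\,m^{1-1/d}.\tag{3}$$
*Suppose that $y(G(A)\cap E')\in Z$ with probability at least $1/2$. Then, for all but a fraction $2^{-w/2}$ of the perfect matchings $M$, there is a set $M'\subseteq M\cap E'$ with $|M'|\ge|M\cap E'|-w$ and $y(M')\in Z$.*

*Proof.* Write $G=G(A)\cap E'$ and set
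$$t=50\ell w,\qquad\kappa=6C_0(t/p)^d,\qquad\sigma=(\mathrm e/m)^{d-1},\qquad\eta_j=2^{-w-\ell j}.$$
From (3) and these definitions,
$$\kappa\sigma\le1/8,\qquad p\ge12\sigma,\qquad 2\mathrm e^{-t/8}\le\eta_{5w}.$$
For a uniformly random $M$ and a set $T$ of $j\le m$ edges,
$$\Pr[T\subseteq M]\le\big((m-j)!/m!\big)^{d-1}\le\sigma^j.\tag{4}$$

*Step 1. A monotone form of the circuit.* Define
$$\Gamma_k(H)=\nu(H)\,g_k(y(H))-\mu\sum_{e\in E'\setminus H}g_k(b_e).$$
If $g_k$ is affine, then $\Gamma_k$ is the constant $g_k(y_0)$.

Otherwise, $\varphi_k$ is the supremum of its affine minorants $\psi(\tau)=\lambda_0+\sum_{i=1}^4\lambda_i\tau_i$. These have $\lambda_1,\dots,\lambda_4\ge0$, since $\varphi_k$ is proper and nondecreasing. For such a minorant, put
$$\delta_e^\psi=g_k(b_e)-\psi\big(g_{k_1}(b_e),\dots,g_{k_4}(b_e)\big)\ge0.$$
Whenever all $\Gamma_{k_i}(H)$ are finite, substitution gives
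$$\Gamma_k(H)=\sup_\psi\Big\{\lambda_0-\mu\sum_{e\in E'}\delta^\psi_e+\sum_{i=1}^4\lambda_i\Gamma_{k_i}(H)+\mu\sum_{e\in H}\delta^\psi_e\Big\}.\tag{5}$$

Call the sets $\{e\in E':\delta_e^\psi\ge\tau\}$ the *level sets* of gate $k$. They are cut out by half-spaces from the points $(g_k(b_e),g_{k_1}(b_e),\dots,g_{k_4}(b_e))\in\mathbb R^5$. By the Sauer–Shelah lemma, a gate has at most $(N+1)^6\le2^{6\ell}$ level sets.

*Step 2. Typical vertex sets.* Let $Y_0$ consist of the sets $A$ for which $y(G)\in Z$ and
$$|G\cap U|\ge6\sigma|U|\quad\text{for every level set }U\text{ with }6\sigma|U|>w.\tag{6}$$
Such a level set has $|U|\ge1/\sigma$, and so $|U|^{1/d}\ge m^{1-1/d}/\mathrm e$. By Lemma 4 and (3), it violates (6) with probability at most $2^{-w}$. All $\Gamma_k(G)$ are finite for $A\in Y_0$.

We define $Y_0\supseteq Y_1\supseteq\dots\supseteq Y_L$ recursively. For $T\subseteq E'$ with $|T|\le5w$, let $\operatorname{val}_k(T)$ be the largest $\tau\in\mathbb R\cup\{+\infty\}$ such that
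$$\Pr[A\in Y_{k-1},\ T\subseteq G,\ \Gamma_k(G)<\tau]\le\eta_{|T|}.$$
Obtain $Y_k$ from $Y_{k-1}$ by deleting these events, with $\tau=\operatorname{val}_k(T)$, for all $T$. Two properties follow directly.

(a) If $A\in Y_k$ and $T\subseteq G$, then $\Gamma_k(G)\ge\operatorname{val}_k(T)$.

(b) If $\Gamma_k(G)\ge\tau$ for all $A\in Y_{k-1}$ with $T\subseteq G$, then $\operatorname{val}_k(T)\ge\tau$.

Each gate deletes probability at most $\sum_jN^j\eta_j\le2^{1-w}$. Hence
$$\Pr[A\in Y_L]\ge\tfrac12-L(2^{6\ell}+2)2^{-w}>0.$$

*Step 3. Irreducible sets are few.* Call a set $T\subseteq E'$ with $|T|\le5w$ *$k$-irreducible* if $\operatorname{val}_k(T)>\operatorname{val}_k(T')$ for every proper subset $T'$. We claim that, for $1\le j\le5w$, fewer than $\kappa^j$ sets of size $j$ are $k$-irreducible.

Otherwise, apply Lemma 3 to the family of these sets and obtain $T_0$, of size $j-i$ with $i\ge1$. Let $\tau$ be the least value of $\operatorname{val}_k$ on the members containing $T_0$. Then $\tau>\operatorname{val}_k(T_0)$.

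Suppose that $A\in Y_{k-1}$, $T_0\subseteq G$ and $\Gamma_k(G)<\tau$. Either the exceptional event of Lemma 3 occurs, or one of the at most $N^i$ members $T\supseteq T_0$ satisfies $T\subseteq G$ and $\Gamma_k(G)<\operatorname{val}_k(T)$. The total probability is at most $(1+N^i)\eta_j\le\eta_{j-i}$. This gives $\operatorname{val}_k(T_0)\ge\tau$, a contradiction.

*Step 4. Typical matchings.* Call $M$ *typical* if the following hold.

(i) $|M\cap U|\le\max\{w,6\sigma|U|\}$ for every level set $U$.

(ii) For every $k$, any pairwise disjoint $k$-irreducible subsets of $M$ have total size at most $w$.

By (4), $\Pr[|M\cap U|\ge h]\le(\mathrm e\sigma|U|/h)^h$. A given level set therefore violates (i) with probability at most $2^{-w}$.

By Step 3, there are at most $2^{h-1}\kappa^h$ sequences of nonempty $k$-irreducible sets of total size $h$. A given $k$ therefore violates (ii) with probability at most $\sum_{h>w}2^{h-1}(\kappa\sigma)^h\le2^{-w}$.

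Altogether, $M$ is typical except with probability $L(2^{6\ell}+1)2^{-w}\le2^{-w/2}$.

*Step 5. Induction over the gates.* Let $M$ be typical and $H\subseteq M\cap E'$. We show that for every $k$ there is a $k$-irreducible $T\subseteq H$ with
$$\operatorname{val}_k(T)\ge\Gamma_k(H).\tag{7}$$
It suffices to find any $T\subseteq H$ with $|T|\le5w$ that satisfies (7), since a minimal such set is irreducible. For an affine gate, $T=\emptyset$ works by (b).

For any other gate, let $T_1,\dots,T_4$ be the sets already found for its arguments. Each has size at most $w$ by (ii). Suppose first that some $\Gamma_{k_i}(H)$ is infinite. By (a), no $A\in Y_{k-1}$ has $T_i\subseteq G$, and (b) gives $\operatorname{val}_k(T_i)=+\infty$.

We may thus use (5). Fix $\psi$. Let $T_5$ consist of $\min\{w,|H|\}$ edges of $H$ with the largest values $\delta^\psi_e$, and put $T=T_1\cup\dots\cup T_5$. Consider any $A\in Y_{k-1}$ with $T\subseteq G$. By (a),
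$$\Gamma_{k_i}(G)\ge\Gamma_{k_i}(H),\qquad i=1,\dots,4.$$
Next, let $U=\{e\in E':\delta_e^\psi\ge\tau\}$. If $|H\cap U|\le w$, then $H\cap U\subseteq T_5\subseteq G$. If $|H\cap U|>w$, then (i) and (6) give $|H\cap U|\le6\sigma|U|\le|G\cap U|$. In both cases $|H\cap U|\le|G\cap U|$. Integration over $\tau>0$ yields
$$\sum_{e\in H}\delta_e^\psi\le\sum_{e\in G}\delta^\psi_e.$$

So the expression in braces in (5) is at least as large at $G$ as at $H$. By (b), $\operatorname{val}_k(T)$ is at least the value of that expression at $H$. Only finitely many sets $T$ arise as $\psi$ varies, and so one of them satisfies (7).

*Step 6. The last gate.* Obtain $M'$ from $M\cap E'$ by deleting a maximal collection of disjoint nonempty $L$-irreducible subsets. By (ii), at most $w$ edges are deleted. The only $L$-irreducible subset of $M'$ is empty.

Choose $A\in Y_L$. Since $g_L$ vanishes on $Z$, (7) and (a) give
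$$\nu(M')\,g_L(y(M'))=\Gamma_L(M')\le\operatorname{val}_L(\emptyset)\le\Gamma_L(G)=0.$$
Therefore $y(M')\in Z$. □

### 4.4. Relation to earlier works

Steps 2–6 follow Razborov's approximation method [19]. Lower bounds for monotone circuits with real-valued gates are due to Pudlák [17] and Haken and Cook [9]. Our use of robust sunflowers follows [6] and the exponential bound for bipartite matching in [5]. Bounds for Boolean monotone circuits with a gap in the matching number are also known (see [2]), and we claim no priority for Lemma 3 as a tool for such circuits. Its proof combines McDiarmid's replacement argument [12] with the idea behind rainbow thresholds [4].

Oliveira and Pudlák [16] show that monotone linear programming gates can be more powerful than monotone real circuits. Hertrich and Loho [10] bound the size of input-convex neural networks, a special kind of convex circuit, by extension complexity. That route is closed here, because Theorem 1 supplies a small extended formulation. They also make a network for a monotone function monotone by subtracting linear terms. Step 1 is a homogeneous version of this idea. It applies to bounded sets, needs only that the points $b_e$ are accepted, and so tolerates arbitrary approximations of the hull.

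## 5. Relaxation gaps

To apply Theorem 3 when $r>0$, we choose the points attached to the sets $G(A)$ so that the auxiliary variables carry no additional information about $A$. The tool is a reweighting lemma of Cohen et al.

**Lemma 5 ([7, Lemma 1]).** *Let $W$ be a matrix with $r$ columns and let $\lambda>0$. There is a diagonal matrix $\Delta$ with entries in $[0,1]$, at most $r/\lambda$ of whose diagonal entries differ from $1$, such that the orthogonal projector $\Pi$ onto the column space of $\Delta W$ has all diagonal entries at most $\lambda$.*

A *face of codimension $j$* is obtained from $B_0$ by fixing $j$ variables at one of their bounds. Let $c=c_0/384$.

**Theorem 4.** *Let $\rho\ge1$, $\Lambda\ge30$ and integers $K\ge1$, $r\ge0$ satisfy*
$$\rho K\le\frac{c\,m^{1-1/d}}{\Lambda\,d\,\ell^2},\qquad \rho\,r\le\frac{c\,m\ln\Lambda}{d\ln n}.\tag{8}$$
*Fix a formulation of $F$ of length at most $2^K$ with at most $r$ retained factors. Then, for all but a fraction $2^{-K}$ of the perfect matchings $M$, the objective $f_M$ has $\operatorname{lb}(Q)\le-\rho$ on every face $Q$ of codimension at most $K$.*

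*Proof.* Set
$$w=24\ell K,\quad\beta=\frac1{16d\rho},\quad p=\frac\beta\Lambda,\quad\lambda=\frac{\beta\ln\Lambda}{8\ln n},\quad\theta=\frac{4\rho}m,\quad\mu=\frac\theta N.$$
By (8), condition (3) holds for every $L\le7\cdot2^K$. Also by (8),
$$K+w\le m/4,\qquad r/\lambda\le m/4,\qquad\theta\le1.$$
There are at most $2^{2\ell K}$ faces of codimension at most $K$, and $2^{2\ell K-w/2}\le2^{-K}$. It therefore suffices to treat one face $Q$ with an exceptional fraction $2^{-w/2}$. Let $Z=Z(Q)$.

*Step 1. Points of the relaxation.* Let $V'$ be the set of vertices $v$ whose variable $x_v$ is free on $Q$. For $\zeta\in[-N,N]^E$, define $X(\zeta)\in Q$ as follows. Put $x_v=0$ for $v\in V'$. For each $e$, give the free variables $z_{ei}$ the common value that makes $\sum_iz_{ei}=\zeta_e$. This value lies in $[-N,N]$ because $2K+1\le n$. The map $X(\cdot)$ is affine.

Let $\mathbf 1_e$ be the unit vector of edge $e$, and let $\chi_v$ be the indicator vector of the edges containing $v$. The points
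$$X(0),\qquad X(N\mathbf 1_e)\ \ (e\in E),\qquad X(-\chi_v)\ \ (v\in V')$$
lie in $\operatorname{conv}(F\cap Q)$. Indeed, each is the midpoint of two feasible points whose free $x$-coordinates are all $1$ and all $-1$, respectively, except that $x_v=0$ in the last case.

Since $Z$ is convex, these points have lifts $o$, $b_e$ and $a_v$ in $Z$. Translate the space so that $o=0$. For $v\in V'$, put
$$c_v=a_v+\frac1N\sum_{e\ni v}b_e .$$
The $X$-part of $c_v$ vanishes, so $c_v$ is a vector in the space of the auxiliary variables.

Apply Lemma 5 to the matrix $W$ with rows $c_v$. If there are no auxiliary variables, take $\Delta=I$ and $\Pi=0$. Let $V''=\{v\in V':\Delta_{vv}=1\}$, and let $E'$ consist of the edges contained in $V''$. We use (2) with
$$y_0=\theta\beta\sum_{v\in V'}c_v-\mu\sum_{e\in E'}b_e .$$
For $H\subseteq E'$ we then have $1\le\nu(H)\le2$ and
$$\nu(H)\,y(H)=\theta\beta\sum_{v\in V'}c_v-\mu\sum_{e\in H}b_e.\tag{9}$$

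*Step 2. The hypothesis of Theorem 3.* Let $\xi\in\{0,1\}^{V'}$ be the indicator vector of $A\cap V'$. Define
$$\alpha=\theta\big(\beta\mathbf 1+\Delta(I-\Pi)(\xi-p\mathbf 1)\big),$$
extended by zero outside $V'$. Since $W^{\mathsf T}\Delta(I-\Pi)=0$, we have, for every $A$,
$$\sum_{v\in V'}\alpha_vc_v=\theta\beta\sum_{v\in V'}c_v.\tag{10}$$

The projector satisfies $|\Pi_{vv'}|\le\lambda$ and $\sum_{v'}\Pi_{vv'}^2=\Pi_{vv}\le\lambda$. Each coordinate of $\Pi(\xi-p\mathbf 1)$ is thus a sum of independent centered terms of absolute value at most $\lambda$ and total variance at most $p\lambda$. By Bennett's inequality, its absolute value exceeds $\beta/2$ with probability at most
$$2\exp\Big(-\frac\beta{2\lambda}\ln\frac{\beta}{2\mathrm ep}\Big)\le2\exp\Big(-\frac{\beta\ln\Lambda}{4\lambda}\Big)=\frac2{n^2}.$$
Here we used $\Lambda\ge4\mathrm e^2$. By Markov's inequality, $|A|>\beta n/2$ has probability at most $2/\Lambda$.

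So, with probability at least $1-2/n-2/\Lambda\ge1/2$, we have both $|A|\le\beta n/2$ and
$$\theta\Delta_{vv}\xi_v\le\alpha_v\le\theta(3\beta/2+\xi_v)\qquad(v\in V').$$
In this event, $\alpha\ge0$ and $\alpha(V)\le2\theta\beta n=1/2$. Moreover, $\alpha(e)\ge\theta$ for every edge $e$ of $G=G(A)\cap E'$. By (9) and (10),
$$\nu(G)\,y(G)=\sum_{v\in V'}\alpha_va_v+\sum_{e\in G}\frac{\alpha(e)-\theta}N\,b_e+\sum_{e\in E\setminus G}\frac{\alpha(e)}N\,b_e .$$
The coefficients are nonnegative and sum to at most $\alpha(V)(1+1/m)\le1$. As $0\in Z$ and $\nu(G)\ge1$, it follows that $y(G)\in Z$.

*Step 3. The bound.* By Lemma 1 and Theorem 3, all but a fraction $2^{-w/2}$ of the matchings $M$ have a subset $M'\subseteq M\cap E'$ with $y(M')\in Z$ and
$$|M'|\ge m-|V\setminus V''|-w\ge m-K-r/\lambda-w\ge m/2.$$
By (9), the point $y(M')$ has $\zeta_e=-\theta/\nu(M')$ on $M'$ and $\zeta_e=0$ elsewhere. Its objective value is at most $-\theta m/4=-\rho$. □

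## 6. Domain reduction and node partitioning

Fix a formulation, an objective $f_M$ and a number $\rho\ge1$. A *reduction step* replaces a box $B$ by a box $B'\subseteq B$ that meets every sub-box $Q\subseteq B$ with $\operatorname{lb}(Q)\le-\rho$. By the monotonicity of $Z(\cdot)$, this definition includes the following operations.

1. *Optimality-based reduction.* Variables are minimized and maximized over $Z(B)\cap\{f_M\le U\}$ for an upper bound $U\ge-1$. Tests based on marginals or other dual solutions of the relaxation, as in [22, Section 4], are no stronger.
2. *Feasibility-based reduction.* Any box that contains $F\cap B$ is allowed, including the smallest one.
3. *Probing.* A slab at one end of a variable's range is discarded if its own lower bound exceeds $-\rho$.

A *branch-and-reduce proof of quality $\rho$* is a finite binary tree of boxes with root $B_0$. At each node, any sequence of reduction steps is applied, possibly an infinite one taken to its limit. At a leaf, the resulting box must be empty or have a lower bound greater than $-\rho$. At any other node, it is split into two boxes along one original variable.

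**Theorem 5.** *Under the hypotheses of Theorem 4, for all but a fraction $2^{-K}$ of the perfect matchings $M$, every branch-and-reduce proof of quality $\rho$ for $\mathrm P_M$ has at least $2^K$ leaves.*

*Proof.* Let $M$ satisfy the conclusion of Theorem 4. We show, by induction on the height, that a node whose box contains a face $Q$ of codimension $j\le K$ has at least $2^{K-j}$ leaves in its subtree. This is clear for $j=K$, so let $j<K$.

Every facet of $Q$ has a lower bound of at most $-\rho$. The box produced by a reduction step therefore meets all facets of $Q$, and a box with this property contains $Q$. Hence $Q$ survives all reduction steps and their limit. The reduced box has a lower bound of at most $-\rho$ and must be split.

If the branching variable is fixed on $Q$, one child contains $Q$. Otherwise, each child contains a facet of $Q$. The induction hypothesis gives $2^{K-j}$ leaves in both cases. Taking $Q=B_0$ proves the theorem. □

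Exponential tree sizes for a given relaxation are well known; see, for example, [8]. Theorem 5 holds for every formulation within the stated limits.

We can now state the trade-off. Let $\rho^*(r,K)$ be the infimum of the numbers $\rho\ge1$ with the following property. Some formulation of $F$, of length at most $2^K$ and with at most $r$ retained factors, admits for every $M$ a proof of quality $\rho$ with fewer than $2^K$ leaves. We read $n/0$ as $+\infty$.

**Theorem 6.** *Let $K\ge C\ell$, with $C$ as in Theorem 2, and let $r+K\le n$.*

*(a) Fix $\delta\in(0,1)$ and let $d=\lceil3/\delta\rceil$, so that $\mathrm P_M$ has size polynomial in $n$. There is a constant $c_\delta>0$ such that, for all large $n$,*
$$\min\Big\{\frac{c_\delta n}r,\ \frac{n^{1-\delta}}K\Big\}\le\rho^*(r,K)\le\min\Big\{\frac{2n}r,\ \frac{4C\ell n}K\Big\}.$$
*In particular, $\rho^*(r,K)=\Theta(n/r)$ when $K\le r/n^\delta$.*

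*(b) Let $d=\lceil\log_2m\rceil$, so that $\mathrm P_M$ has size $n^{O(\log n)}$. There are absolute constants $c',C'>0$ such that, for all large $n$,*
$$\frac{c'\,n}{(r+K)\log^6n}\le\rho^*(r,K)\le\frac{C'\,n\log^2n}{r+K}.$$

*Proof.* Apply Theorem 2(a) with $k=r$, if $r\ge1$, and Theorem 2(b) with $k=\lfloor K/(C\ell)\rfloor$. The root alone then gives $\rho^*\le\min\{2n/r,\,4C\ell n/K\}$ for every $d$. In case (b) we have $\ell=O(\log^2n)$, which yields the upper bound stated there.

By Theorem 5, $\rho^*\ge\rho$ whenever $\rho\ge1$ satisfies (8). Lower bounds smaller than $1$ hold trivially.

For (a), take $\Lambda=n^{\delta/3}$. The first right-hand side in (8) exceeds $n^{1-\delta}$ for large $n$, and the second equals $c\delta n/(3d^2)$.

For (b), take $\Lambda=30$. Since $m^{1-1/d}\ge m/2$, the two right-hand sides are $\Omega(n/\log^6n)$ and $\Omega(n/\log^3n)$. □

*Remark 2.* The formulation has to be independent of $M$. Otherwise, one could list the valid inequality $f_M\ge-1$. For the same reason, the results do not limit methods that add up nonlinear constraints with multipliers chosen for the objective and cancel terms before relaxing. The variables of Algorithm Relax make this cancellation available for all objectives at once.

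## 7. Conclusions

This paper has examined how far the auxiliary variables of Algorithm Relax can be dispensed with. On the programs $\mathrm P_M$, merging the shared terms into $r$ groups loses a factor of order $n/r$. Within the limits of Theorem 6(a), no objective-independent reformulation improves on this by more than a constant, even with branching and range reduction on the original variables. Additional work helps only through its logarithm. A constant-factor bound on the polynomial-size instances requires either $\Omega(n)$ auxiliary variables or $2^{\Omega(n^{1-\delta})}$ factors or leaves.

Our argument does not cover branching on intermediate factors, or tightening their ranges with the objective cut. Whether the trade-off persists under these operations remains open.
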